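\documentclass[10pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{The isoperimetric problem for closed curves\\
with Caputo derivatives:\\
conditions for optimality of the circle\\ and symmetry breaking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We maximize the signed area of a closed plane curve when the $L^p$ norm of its periodic Caputo derivative of order $\alpha\in(1/2,1)$ is prescribed. For every such $\alpha$, the circle is the unique maximizer among curves with a rotational symmetry in the whole range $p\ge1/\alpha$ in which the area is bounded. Without symmetry, the circle is a local maximizer if and only if $p\ge4^{1-\alpha}$. For $1/\alpha<p<4^{1-\alpha}$ maximizers exist, and none has a rotational symmetry. For $\alpha$ sufficiently close to $1/2$, the condition $p\ge4^{1-\alpha}$ is also necessary and sufficient for global optimality of the circle. For the other orders we bound the global threshold explicitly and show that it tends to $1$ as $\alpha\to1$.
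\end{abstract}

\begin{center}
\textbf{Mathematics Subject Classification 2020:} 49K05, 26A33, 26D10, 52A40.
\end{center}

\section{Introduction}

Variational problems with derivatives of non-integer order entered mechanics with Riewe \cite{Riewe}, and their Euler--Lagrange theory was developed by Agrawal \cite{Agrawal} and many others. Almeida and Torres \cite{AT} treated integral constraints containing Caputo derivatives, also when the memory of the derivative begins before the interval of integration. They proved multiplier rules, and a sufficient condition for convex Lagrangians. Existence theorems under convexity \cite{BOT} and Legendre conditions \cite{BF,LT} came later.

The motivating example in \cite{AT} is the ancient one: to enclose the largest area by a closed curve of given length. Here we study its fractional form,
\begin{equation}\label{P}
\operatorname{Area}(y)\to\max,\qquad
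\int_0^{2\pi}\big|{}_{-\infty}^{\ \ C}D_x^\alpha y(x)\big|^p\,dx=l,
\end{equation}
for $2\pi$-periodic plane curves $y$, where $1/2<\alpha<1$, $1<p<\infty$ and $l>0$. The classical problem is the limiting case $\alpha=p=1$. The circle is an extremal for all $\alpha$ and $p$, but the area is an indefinite quadratic form, so neither multiplier rules nor convexity tell whether it is optimal. For $p\ge2$ it is, by Parseval's identity, as in Hurwitz's proof \cite{Hurwitz}. For $p<2$ two thresholds appear, $1/\alpha<4^{1-\alpha}$. We prove the following.
\begin{enumerate}
\item The area is bounded exactly when $p\ge1/\alpha$. In all of this range, circles are the only maximizers among parametrized curves with a rotational symmetry (Theorem~\ref{sym}).
\item Among all curves, the circle is a local maximizer if and only if $p\ge4^{1-\alpha}$ (Theorem~\ref{local}). Strictly between the two thresholds the problem has solutions, and they have no rotational symmetry. So Steiner's reduction to symmetric curves fails for fractional orders.
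\item The circle is a global maximizer if and only if $p\ge p_*(\alpha)$, where
\[
4^{1-\alpha}\le p_*(\alpha)\le\frac{2}{2-2^{1-2\alpha}},\qquad \lim_{\alpha\to1}p_*(\alpha)=1 .
\]
There is an $\alpha_0>1/2$ such that $p_*(\alpha)=4^{1-\alpha}$ for $\alpha<\alpha_0$ (Theorem~\ref{global}).
\end{enumerate}
The number $\alpha_0$ is not explicit, and we do not decide whether $p_*(\alpha)=4^{1-\alpha}$ for every $\alpha$.

The closest earlier results known to us concern Hardy spaces. If $y$ has no negative frequencies, the isoperimetric inequality for $p=4^{1-\alpha}$ follows from Kulikov's contractive Hardy--Littlewood inequality \cite{Kulikov}. The same relation between the exponent and the first weight occurs in \cite{BHS,Weissler}. Negative frequencies cannot be discarded, because the Riesz projection is not a contraction of $L^p$. Our upper bound for $p_*$ is a short deduction from a theorem of Llinares \cite{Llinares}. The use of isoperimetry on level sets comes from Nicola and Tilli \cite{NT} and, in the hyperbolic plane, from \cite{Kulikov}. We apply it, with a degree argument, to the quotient of the two components of a solution of a Dirac system. Extensions of this type for fractional Dirac operators are studied by Maalaoui \cite{Maalaoui}. The inequalities for fractional perimeters of sets, such as those of \cite{FI,FS}, concern a different functional.

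Section~\ref{sec2} fixes the notation and quotes two inequalities. Section~\ref{sec3} treats existence, symmetric curves, local optimality and global optimality, in this order.

\section{Preliminaries}\label{sec2}

\subsection{Caputo derivatives of closed curves}

Throughout, $1/2<\alpha<1$ and
\[
s=2\alpha-1\in(0,1).
\]
Thus $1/\alpha=2/(1+s)$ is smaller than $4^{1-\alpha}=2^{1-s}$, because $2^s<1+s$. The plane is identified with $\mathbb C$. The norms $\|\cdot\|_p$, the pairing $\langle f,g\rangle=\int f\bar g\,dm$ and the Fourier coefficients refer to the measure $dm=dx/2\pi$ on $(0,2\pi)$.

For a smooth $2\pi$-periodic curve $y$, the left Caputo derivative with terminal $-\infty$ is the Weyl derivative
\[
D^\alpha y(x)=\frac1{\Gamma(1-\alpha)}\int_{-\infty}^x(x-t)^{-\alpha}y'(t)\,dt
=\sum_{n\ne0}(in)^\alpha\hat y(n)e^{inx},
\]
where the integral is improper. The signed area of $y$ is
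\[
J(y)=\frac12\int_0^{2\pi}\im(\bar yy')\,dx=\pi\sum_n n|\hat y(n)|^2 .
\]

\begin{definition}
The space $E^{\alpha,p}$ consists of the periodic $y\in L^2$ for which the series $D^\alpha y$ is the Fourier series of a function in $L^p$. Its norm is $|\hat y(0)|+\|D^\alpha y\|_p$. A \emph{circle} is a curve $c_0+c_1e^{ix}$ with $c_1\ne0$.
\end{definition}

The function $f=D^\alpha y$ ranges over all elements of $L^p$ with mean zero, and
\[
J(y)=\pi Q(f),\qquad Q(f)=\sum_{n\ne0}\sgn(n)|n|^{-s}|\hat f(n)|^2 .
\]

\begin{remark}
The right Caputo derivative with terminal $+\infty$ has the symbol $(-in)^\alpha$. It leads to the same form $Q$, so all our results hold for it too.
\end{remark}

\subsection{Two inequalities in $L^p$}

In this subsection $1<p<2$. Put
\[
\beta=\frac2p-1\in(0,1),\qquad \ell_0=1,\qquad \ell_n=\prod_{j=1}^n\Big(1-\frac\beta j\Big).
\]

\begin{theorem}[\cite{Llinares}; see also \cite{BKSZ}]
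Let $q=2/(1-\beta)$ be the exponent conjugate to $p$. Every polynomial $h=\sum_{n\ge0}h_ne^{inx}$ satisfies $\|h\|_q^2\le\sum_{n\ge0}|h_n|^2/\ell_n$.
\end{theorem}

Pairing $F\in L^p$ with $h=\sum_{n=0}^N\ell_n\hat F(n)e^{inx}$ and letting $N\to\infty$ gives
\begin{equation}\label{Ll}
\sum_{n\ge0}\ell_n|\hat F(n)|^2\le\|F\|_p^2 .
\end{equation}
Since $1-\beta/j\ge(1-1/j)^\beta$ for $j\geq2$, we have $\ell_n\ge(1-\beta)n^{-\beta}$ for $n\ge1$. If $p\ge1/\alpha$, that is, if $\beta\le s$, it follows that
\begin{equation}\label{tail}
\sum_{n\ge N}n^{-s}|\hat F(n)|^2\le\frac{N^{\beta-s}}{1-\beta}\,\|F\|_p^2\qquad(N\ge1).
\end{equation}
The same bound holds for negative frequencies, by conjugation. Hence for every $p\ge1/\alpha$ the series $Q$ converges absolutely and is continuous on $L^p$. This defines $J$ on $E^{\alpha,p}$.

\begin{theorem}[\cite{BCL}]
For complex-valued $g,h\in L^p$,
\[
\|g+h\|_p^2+\|g-h\|_p^2\ge2\|g\|_p^2+2(p-1)\|h\|_p^2 .
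\]
\end{theorem}

So $t\mapsto\|g+th\|_p^2-(p-1)t^2\|h\|_p^2$ is convex. Comparing it with its tangent at $0$, we get
\begin{equation}\label{BCL}
\|g+h\|_p^2\ge\|g\|_p^2+2\|g\|_p^{2-p}\re\langle h,|g|^{p-2}g\rangle+(p-1)\|h\|_p^2 .
\end{equation}

\section{Main results}\label{sec3}

\subsection{The fractional isoperimetric inequality}

By homogeneity, a circle solves \eqref{P} if and only if
\begin{equation}\label{ISO}
J(y)\le\pi\|D^\alpha y\|_p^2,\qquad\text{that is,}\qquad Q(f)\le\|f\|_p^2,
\end{equation}
for all curves. Constant curves are left out when we discuss equality.

\begin{proposition}\label{basic}
\emph{(i)} If $1<p<1/\alpha$, the supremum in \eqref{P} is infinite, even over smooth curves with $y(x+\pi)=-y(x)$.

\emph{(ii)} If $p\ge1/\alpha$, it is finite. If $p>1/\alpha$, it is attained in $E^{\alpha,p}$.

\emph{(iii)} If \eqref{ISO} holds on $E^{\alpha,p}$ for some $p\geq1/\alpha$, then it holds for every larger exponent, with equality only for circles.
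\end{proposition}

\begin{proof}
(i) For $f=\sum_{j=1}^Ne^{i(2j+1)x}$ we have $Q(f)\asymp N^{1-s}$ and $\|f\|_p^2\asymp N^{2-2/p}$.

(ii) Finiteness follows from \eqref{tail}. If $p>1/\alpha$, use \eqref{tail} with an exponent in $(1/\alpha,\min\{p,2\})$. It shows that $Q$ is weakly sequentially continuous on $L^p$. So $Q$ attains its positive supremum on the unit ball of the functions of mean zero, necessarily on the sphere.

(iii) The norm increases with the exponent. Equality for a larger exponent forces $|f|$ to be constant. Then $Q(f)=\|f\|_2^2$, so $f=ce^{ix}$.
\end{proof}

\subsection{Curves with a rotational symmetry}

\begin{definition}
A curve $y$ has a \emph{rotational symmetry} if $y(x+\tau)-c=\lambda(y(x)-c)$ for some $\tau\in\mathbb R$, $c\in\mathbb C$ and $\lambda\ne1$ with $|\lambda|=1$.
\end{definition}

\begin{theorem}\label{sym}
Let $1/2<\alpha<1$ and $p\ge1/\alpha$. Every $y\in E^{\alpha,p}$ with a rotational symmetry satisfies \eqref{ISO}, and equality holds only for circles.
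\end{theorem}

We shall compare $Q$ with a form that has an extension to the hyperbolic plane. For $k>0$ let
\[
\Delta(k)=\Big(\frac{\Gamma(k+\alpha)}{\Gamma(k+1-\alpha)}\Big)^{1/s}.
\]
The next lemma is known \cite{EGP}; its proof takes a few lines.

\begin{lemma}\label{gamma}
For $k>0$ we have $\Delta(k)>k$ and $\Delta'(k)<1$.
\end{lemma}

\begin{proof}
Stirling's formula gives $\Delta(k)=k+O(1/k)$, so it suffices to show $\Delta''>0$. Let $L=\Delta'/\Delta$ and $\Pi=(k+\alpha)(k+1-\alpha)$, so that $L(k)-L(k+1)=1/\Pi(k)$. The functions $S=L-(k+1)/\Pi$ and $U=L^2+L'=\Delta''/\Delta$ tend to zero at infinity and satisfy
\[
S(k)-S(k+1)=\frac{2\alpha(1-\alpha)}{\Pi(k)\Pi(k+1)},\qquad U(k)-U(k+1)=\frac{2S(k)}{\Pi(k)} .
\]
Hence $S>0$, and then $U>0$.
\end{proof}

Fix $0<\kappa<1/2$. Functions with $u(\theta+2\pi)=e^{2\pi i\kappa}u(\theta)$ have expansions $\sum u_ke^{ik\theta}$ over $k\in\kappa+\mathbb Z$. For these we set
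\[
\mathcal Du=\sum_kd_ku_ke^{ik\theta},\qquad d_k=\sgn(k)\Delta(|k|)^s .
\]

\begin{lemma}\label{key}
Let such a function $u$ be smooth and have no zeros. Let $W_\pm$ be the positive and negative parts of $W=\re(\mathcal Du/u)$. Then
\[
\max\{\|W_+\|_{1/s},\|W_-\|_{1/s}\}\ge d_\kappa .
\]
\end{lemma}

\begin{proof}
The assertion is preserved under $C^\infty$ limits without zeros. We may therefore assume that $u$ is a finite sum, and perturb its coefficients slightly. Write $\sigma=s/2$, $z=\rho e^{i\theta}$ and $\omega=1-\rho^2$.

\emph{Step 1: the extension.} On the universal cover of $0<|z|<1$ consider the system
\begin{equation}\label{dirac}
\partial_{\bar z}A=\frac{\sigma}{\omega}(B-zA),\qquad \partial_zB=\frac{\sigma}{\omega}(A-\bar zB).
\end{equation}
If $(A,B)$ is a solution, so is $(\bar B,\bar A)$. For $k>0$, $\nu=k-1/2$, $0\le x<1$ and $j=0,1$, put
\[
I_j(x)=\int_0^1\tau^{\nu-\sigma+j}\big[(1-\tau)(1-x\tau)\big]^{\sigma-1}d\tau,
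\qquad a=I_0-xI_1,\qquad b=I_0-I_1 .
\]
Then $0<b<a$, $a-b=(1-x)I_1$, $a-xb=(1-x)I_0$ and $a'=-\sigma I_1$. Integrating the $\tau$-derivative of $\tau^{\nu+1-\sigma}(1-\tau)^\sigma(1-x\tau)^{\sigma-1}$ gives $(\nu+1)b+xb'=\sigma I_0$. Hence
\[
(A_k,B_k)=\big(z^\nu a(\rho^2),\,z^{\nu+1}b(\rho^2)\big)
\]
solves \eqref{dirac}. For $k<0$ let $(A_k,B_k)=(\bar B_{|k|},\bar A_{|k|})$. Define
\[
(A,B)=\frac1{\Gamma(s)}\sum_k|d_k|u_k(A_k,B_k).
\]
One turn around the origin multiplies both components by $e^{2\pi i(\kappa-1/2)}$. So their moduli and, away from their zeros, the closed forms $d\arg A$ and $d\arg B$ are single-valued.

As $x\to1$ we have $a(x)\to\Gamma(s)/d_k$, by the beta integral. The substitution $1-\tau=(1-x)\eta$ and dominated convergence give
\[
(1-x)^{1-s}I_1(x)\to\int_0^\infty[\eta(1+\eta)]^{\sigma-1}d\eta,
\]
a finite positive number independent of $k$. Thus, uniformly as $\rho\to1$,
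\[
e^{i\theta/2}A\to u,\qquad e^{i\theta/2}A-e^{-i\theta/2}B=c_s\omega^s(\mathcal Du+o(1)),
\]
where $c_s>0$ depends only on $s$. Consequently
\begin{equation}\label{bdry}
1-|B/A|^2=2c_s\omega^s(W+o(1)).
\end{equation}

The vectors $(A_\kappa,B_\kappa)$ and $(A_{\kappa-1},B_{\kappa-1})$ are independent at each point, since $|A_\kappa|>|B_\kappa|$ and $|A_{\kappa-1}|<|B_{\kappa-1}|$. So the pairs $(u_\kappa,u_{\kappa-1})\in\mathbb C^2$ for which $A$ and $B$ have a common zero form a smooth image of a surface, which is a null set. We may thus assume that there is no common zero and that $u_\kappa\ne0$. All other frequencies satisfy $|k|>\kappa$. Therefore, as $z\to0$, the quotient $A/z^{\kappa-1/2}$ has a nonzero limit and $B/A\to0$.

\emph{Step 2: the degree.} The argument of $u$ increases by $2\pi(\kappa+w)$ over a period, with $w\in\mathbb Z$. On circles close to $|z|=1$, the forms $d\arg A$ and $d\arg B$ then have the integrals $2\pi(\kappa+w-1/2)$ and $2\pi(\kappa+w+1/2)$. Set
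\[
G=B/\bar A\quad\text{if }w\ge0,\qquad G=\bar A/B\quad\text{if }w\le-1 .
\]
The function $|G|$ is continuous from the disc to $[0,\infty]$ and tends to $1$ at the boundary. Its value at the origin is $0$ in the first case and $\infty$ in the second. Where $|G|<1$, write $G=\tanh(R/2)e^{i\Theta}$. The set $\Omega_t=\{R<t\}$ is relatively compact in the disc. By Sard's theorem, almost every $t>0$ is a regular value of $R$. For such $t$ we claim that
\begin{equation}\label{deg}
\oint_{\partial\Omega_t}d\Theta\ge4\pi\kappa .
\end{equation}

If $w\ge0$, then $A\ne0$ on $\overline{\Omega}_t\setminus\{0\}$ and $B\ne0$ outside $\Omega_t$. By Stokes' theorem, the integrals of $d\arg A$ and $d\arg B$ over $\partial\Omega_t$ are $2\pi(\kappa-1/2)$ and $2\pi(\kappa+w+1/2)$. Their sum is at least $4\pi\kappa$.

If $w\le-1$, then $0\notin\overline\Omega_t$, $B\ne0$ on $\overline\Omega_t$, and $A\ne0$ outside $\Omega_t$. The two integrals are now $2\pi w$ and $0$. The integral of $d\Theta$ is $-2\pi w\ge2\pi$. This proves \eqref{deg}.

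\emph{Step 3: the flux.} From now on lengths, areas and gradients refer to the hyperbolic metric $2|dz|/\omega$. We write gradients as complex numbers, $\nabla=\omega\,\partial_{\bar z}$. Equations \eqref{dirac} give
\[
\partial_z\Big(\frac B{\bar A}\Big)=\frac{\sigma(|A|^2-|B|^2)}{\omega\bar A^2}.
\]
For $G=B/\bar A$, on the set $0<|G|<1$, this reads
\begin{equation}\label{CR}
\nabla R-i\sinh R\,\nabla\Theta=s\,\frac{\bar AB}{|AB|}.
\end{equation}
For $G=\bar A/B$ the same computation applies to the solution $(\bar B,\bar A)$. In both cases the right side has modulus $s$. Integrate the outer normal component over $\partial\Omega_t$ and use \eqref{deg}. If $L(t)$ is the length of $\partial\Omega_t$, the result is
\begin{equation}\label{flux}
\int_{\partial\Omega_t}|\nabla R|\le sL(t)-4\pi\kappa\sinh t .
\end{equation}

\emph{Step 4: comparison with $u=e^{i\kappa\theta}$.} For this function $W=d_\kappa$ and $G=\rho(b/a)e^{2i\kappa\theta}$. Thus $R=R_0(\xi)$ is a smooth function of the hyperbolic distance $\xi\geq0$ from the origin, with $R_0(0)=0$. Equation \eqref{CR} becomes
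\[
R_0'=s-2\kappa h,\qquad h=\frac{\sinh R_0}{\sinh\xi}.
\]
In particular $R_0\le s\xi$ and $h(0)=R_0'(0)=s/(1+2\kappa)$. Wherever $h>h(0)$ we have $R_0'<h$, and so $h'\sinh\xi=R_0'\cosh R_0-h\cosh\xi<0$. Hence $h\le h(0)$ everywhere, and $s/2<R_0'\le s$. Define $v(t)\in(s/2,s]$ by $v(R_0(\xi))=R_0'(\xi)$.

Return to the general $u$, and let $\mu(t)$ be the area of $\Omega_t$. The hyperbolic isoperimetric inequality \cite{Osserman} says that $L\ge\Phi(\mu)$, where $\Phi(\mu)=\sqrt{\mu^2+4\pi\mu}$. At regular values, the coarea formula and \eqref{flux} give
\[
\mu'(t)=\int_{\partial\Omega_t}\frac1{|\nabla R|}
\ge\int_{\partial\Omega_t}\Big(\frac2v-\frac{|\nabla R|}{v^2}\Big)
\ge\frac{2v-s}{v^2}\,\Phi(\mu)+\frac{4\pi\kappa\sinh t}{v^2}.
\]
For the area function $\mu_0$ of $e^{i\kappa\theta}$ these are equalities. Also $\mu(t)\ge\int_0^t\mu'$, as $\mu$ is nondecreasing.

Fix $t_1>0$ and suppose that $\gamma=\inf_{(0,t_1]}\mu/\mu_0$ is less than $1$. Since $\Phi(\gamma\mu_0)\ge\gamma\Phi(\mu_0)$, integration gives
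\[
\mu(t)\ge\gamma\mu_0(t)+(1-\gamma)\int_0^t\frac{4\pi\kappa\sinh\tau}{v(\tau)^2}\,d\tau
\qquad(0<t\le t_1).
\]
The last integral and $\mu_0(t)$ are both comparable to $t^2$ on $(0,t_1]$. This contradicts the definition of $\gamma$. Hence $\mu\ge\mu_0$.

Finally, $\Omega_t=\{1-|G|^2>\varepsilon\}$ with $\varepsilon=\cosh^{-2}(t/2)$, and the area element is $2\omega^{-2}d\omega\,d\theta$. By \eqref{bdry},
\[
\lim_{t\to\infty}\varepsilon^{1/s}\mu(t)=4\pi(2c_s)^{1/s}\int W_\pm^{1/s}\,dm,
\]
with the upper sign if $w\ge0$ and the lower sign otherwise. For $\mu_0$ the limit is $4\pi(2c_sd_\kappa)^{1/s}$. The lemma follows.
\end{proof}

\begin{proposition}\label{twist}
For $0<\kappa<1/2$ and $F\in L^{1/\alpha}$,
\[
\sum_{n\in\mathbb Z}\frac{d_\kappa}{d_{\kappa+n}}\,|\hat F(n)|^2\le\|F\|_{1/\alpha}^2 .
\]
\end{proposition}

\begin{proof}
Let $V$ be a strictly positive trigonometric polynomial of degree at most $N$, $N\ge1$. The operator $V^{1/2}\mathcal D^{-1}V^{1/2}$ is compact and self-adjoint on $L^2(0,2\pi)$, and its largest eigenvalue $\Lambda$ is positive. An eigenfunction yields $u\ne0$ with $\Lambda\mathcal Du=Vu$, that is,
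\[
\Lambda d_ku_k=\sum_{|j|\le N}\hat V(j)u_{k-j}.
\]
As $|d_k|\to\infty$, we have $\sup_{|k|\ge K}|u_k|\le\frac12\sup_{|k|\ge K-N}|u_k|$ for large $K$. So $U=e^{-i\kappa\theta}u$ is periodic and real analytic.

Near each of its finitely many zeros $\theta_j$ we have $U=(\theta-\theta_j)^{n_j}(c_j+o(1))$ with $c_j\ne0$. Choose $\eta\in\mathbb C\setminus\{0\}$ outside the lines $\mathbb Rc_j$. Then $u_\varepsilon=u+\varepsilon\eta e^{i\kappa\theta}$ satisfies $|u_\varepsilon|\ge c\varepsilon$ for some $c>0$ and all small $\varepsilon>0$. The functions
\[
\frac{\mathcal Du_\varepsilon}{u_\varepsilon}
=\frac V\Lambda+\frac{\varepsilon\eta e^{i\kappa\theta}}{u_\varepsilon}\Big(d_\kappa-\frac V\Lambda\Big)
\]
are uniformly bounded and tend to $V/\Lambda$ almost everywhere. Lemma~\ref{key} gives $d_\kappa\Lambda\le\|V\|_{1/s}$.

Let $F$ be a trigonometric polynomial, $g=e^{i\kappa\theta}F$ and $p=1/\alpha$. We have shown that
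\[
d_\kappa\langle\mathcal D^{-1}g,g\rangle\le\|V\|_{1/s}\int\frac{|F|^2}V\,dm .
\]
Let $V$ tend uniformly to $(|F|+\varepsilon)^{2-p}$, and then let $\varepsilon\to0$. Since $2-p=ps$, the right side tends to $\|F\|_p^2$. The general case follows by density, using $|d_k|\ge|k|^s$ and \eqref{tail}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{sym}]
It is enough to take $p=1/\alpha$. The frequencies of $f=D^\alpha y$ lie in $\{n:e^{in\tau}=\lambda\}$. If this set has at most one element, the result is immediate. Otherwise it equals $j+M\mathbb Z$, with $M\ge2$ and $1\le j\le M-1$. Define $F$ by $f(x)=e^{ijx}F(Mx)$. Then $\|F\|_p=\|f\|_p$ and
\[
Q(f)=\sum_n\sgn(j+nM)\,|j+nM|^{-s}|\hat F(n)|^2 .
\]
Whenever $\kappa>0$ and $\Delta(\kappa)\ge1/M$, Lemma~\ref{gamma} gives $\Delta(\kappa+n)<\Delta(\kappa)+n\le(1+nM)\Delta(\kappa)$ for $n\geq1$. Hence
\begin{equation}\label{pos}
(j+nM)^{-s}<d_\kappa/d_{\kappa+n}\qquad(n\ge1).
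\end{equation}

If $\Delta(1-\alpha)\ge1/M$, take $\kappa=1-\alpha$. Then $d_\kappa/d_{\kappa+n}=\ell_n$ for $n\ge0$, with $\beta=s$. So \eqref{ISO} follows from \eqref{pos} and \eqref{Ll}.

If $\Delta(1-\alpha)<1/M$, then, since $\Delta(1/M)>1/M$, there is a $\kappa>0$ with $\Delta(\kappa)=1/M$. It satisfies $\kappa<1/M\le1/2$. For $n\ge1$ we have $\Delta(n-\kappa)/\Delta(\kappa)>M(n-\kappa)>nM-j$, so
\[
-(nM-j)^{-s}<d_\kappa/d_{\kappa-n}.
\]
Together with \eqref{pos} and Proposition~\ref{twist}, this gives \eqref{ISO}.

In both cases the comparison of weights is strict at every frequency of $f$ other than $1$. So equality forces $f=ce^{ix}$.
\end{proof}

\subsection{A necessary and sufficient condition for local optimality}

\begin{theorem}\label{local}
Let $1/2<\alpha<1$ and $p\ge1/\alpha$. An admissible circle is a local maximizer of \eqref{P} in $E^{\alpha,p}$ if and only if $p\ge4^{1-\alpha}$. In that case, all nearby admissible curves other than circles have strictly smaller area.
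\end{theorem}

Write $\zeta=e^{ix}$ and $f=\zeta F$, and let $a_n=\hat F(n)$. The condition of mean zero becomes $a_{-1}=0$, which we assume from now on. Then
\[
Q(f)=\widetilde Q(F):=\sum_{n\ne-1}w_n|a_n|^2,\qquad w_n=\sgn(n+1)|n+1|^{-s},
\]
and circles correspond to constant $F$. At $p=4^{1-\alpha}$ the second variation is degenerate, so we expand to fourth order. The uniformity in the next lemma will be needed for the global problem.

\begin{lemma}\label{loc}
Fix $0<s_1<1$, and let $(s,p)$ range over one of the following sets:
\begin{enumerate}
\item[(a)] $0<s\le s_1$ and $p=2^{1-s}$;
\item[(b)] $s_1\le s<1$, with $p$ fixed in $(2^{1-s_1},2)$.
\end{enumerate}
There are $N\ge2$ and $\varepsilon>0$, depending only on the set, with the following property. If $F\in L^p$, $a_0=1$ and $|a_n|\le\varepsilon$ for $0<|n|\le N$, then $\widetilde Q(F)<\|F\|_p^2$ unless $F=1$.
\end{lemma}

\begin{proof}
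Put $r=p/2$ and $\delta=1-r$. All constants below are uniform on the given set. Choose $N\geq2$ so that
\begin{equation}\label{N}
N^{\beta-s}\le(1-\beta)(p-1)^2 .
\end{equation}
In case (a) this is possible because $s-\beta=1+s-2^s\ge cs$, while the logarithm of the right side is $O(s)$. In case (b), $\beta$ is fixed and less than $s_1$.

Split $F=P+T$, where $P=1+Z$ contains the frequencies $|n|\le N$. After a translation in $x$ we may assume $a_1=t\ge0$. Let
\[
\varrho^4=t^4+\sum_{2\le|n|\le N}|a_n|^2 .
\]

\emph{Step 1: expansion.} We have $\|P\|_p^p=\sum|b_n|^2$, where $b_n$ are the Fourier coefficients of $(1+Z)^r$. The binomial series and $a_{-1}=0$ give
\begin{align*}
b_0&=1-r\delta\sum_{n=2}^Na_na_{-n}+\tfrac12r\delta(1+\delta)t^2a_{-2}+O(\varrho^5),\\
b_1&=rt+O(\varrho^4),\qquad b_2=ra_2-\tfrac12r\delta t^2+O(\varrho^3).
\end{align*}
The other coefficients equal $r\hat Z(n)$, with an error $O(\varrho^3)$ in the $\ell^2$ norm. Raising $\sum|b_n|^2$ to the power $1/r$, we obtain
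\begin{equation}\label{exp}
\begin{split}
\|P\|_p^2-\widetilde Q(P)={}&(r-2^{-s})t^2+\sum_{n=2}^NH_n+\tfrac14r\delta(1+r)t^4\\
&-r\delta t^2\re a_2+\delta(1+\delta)t^2\re a_{-2}+O(\delta\varrho^5),
\end{split}
\end{equation}
where
\[
H_n=\big(r-(n+1)^{-s}\big)|a_n|^2+\big(r+(n-1)^{-s}\big)|a_{-n}|^2-2\delta\re(a_na_{-n}).
\]
The remainder carries the factor $\delta$ because, for $P$ near $1$, the function $\|P\|_p^2-\|P\|_2^2$ is real analytic in the coefficients and in $\delta\in[0,1/2]$, and vanishes at $\delta=0$.

\emph{Step 2: the forms $H_n$.} As a Hermitian form in $(a_n,\bar a_{-n})$, $H_n$ has a positive second diagonal entry, and its determinant is
\[
2r-1+r\big((n-1)^{-s}-(n+1)^{-s}\big)-K^{-s},\qquad K=n^2-1 .
\]
This increases strictly with $r$. At $r=2^{-s}$, its product with $(2K)^s$ is
\[
K^s+K^s+(n+1)^s-(2K)^s-(n-1)^s-2^s .
\]
The triple $(2K,n-1,2)$ majorizes $(K,K,n+1)$. By strict concavity of $x^s$, the last expression is positive for $0<s<1$; it is zero for $s=1$. So $H_n$ is positive definite in both cases, and uniformly so in case (b). In that case $r-2^{-s}\ge c>0$ too, so the first term of \eqref{exp} absorbs the terms $t^2\re a_{\pm2}$. Hence, for small $\varrho$,
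\begin{equation}\label{coerc}
\|P\|_p^2-\widetilde Q(P)\ge c\,\delta\varrho^4 .
\end{equation}

\emph{Step 3: the degenerate case.} We prove \eqref{coerc} in case (a), where $r=2^{-s}$. The terms of \eqref{exp} in $(t^2,\re a_2,\re a_{-2})$ make up the quadratic form with matrix
\[
\mathsf M=\begin{pmatrix}
r\delta(1+r)/4&-r\delta/2&\delta(1+\delta)/2\\
-r\delta/2&r-3^{-s}&-\delta\\
\delta(1+\delta)/2&-\delta&1+r
\end{pmatrix}.
\]
The terms in $(\im a_2,-\im a_{-2})$ are given by its lower right $2\times2$ block. The principal minor with indices $1,3$ is $\frac14\delta(2r-1)(r^2-r+4)>0$, and
\[
\det\mathsf M=\tfrac14\delta(2r-1)\big[r(1+3r)-3^{-s}(r^2-r+4)\big]
=\tfrac14\delta(2r-1)\,12^{-s}g(s),
\]
where
\[
g(s)=6^s-4\cdot4^s+3\cdot3^s+2^s-1 .
\]
By Descartes' rule of signs for exponential sums, $g$ has at most three real zeros. Now $g(0)=g(1)=0$, $g(2)=2$, and
\[
g'(1)=3\log\frac{243}{256}<0 .
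\]
So the third zero lies in $(1,2)$, and $g>0$ on $(0,1)$. Thus $\mathsf M$ is positive definite.

It remains to check uniformity as $s\to0$. Then $\mathsf M_{33}\to2$, the entries $\mathsf M_{13}$ and $\mathsf M_{23}$ are $O(\delta)$, and the upper left block divided by $\delta$ tends to the positive definite matrix
\[
\begin{pmatrix}1/2&-1/2\\-1/2&\log_2(3/2)\end{pmatrix}.
\]
In $H_n$, the first coefficient divided by $\delta$ tends to $\log_2\frac{n+1}2>0$, and the second coefficient tends to $2$. So the least eigenvalues of these finitely many forms are at least $c\delta$ for $0<s\le s_1$. This proves \eqref{coerc}.

\emph{Step 4: high frequencies.} Write $|P|^{p-2}P=P+\delta\Psi(Z)$. The function $\Psi$ is smooth near $0\in\mathbb C$, with bounds uniform in $\delta$. By Taylor's formula, $\Psi(Z)$ is its linear part at $Z$, plus its quadratic part at $t\zeta$, plus $O(\varrho^3)$. The first two are trigonometric polynomials of degree at most $N$, so they are orthogonal to $T$. Therefore
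\[
|\langle T,|P|^{p-2}P\rangle|\le C\delta\varrho^3\|T\|_p .
\]
By \eqref{tail} and \eqref{N}, $\widetilde Q(T)\le(p-1)^2\|T\|_p^2$. Now \eqref{BCL} and \eqref{coerc} give
\[
\|F\|_p^2-\widetilde Q(F)\ge\delta\big[c\varrho^4-C\varrho^3\|T\|_p+2(p-1)\|T\|_p^2\big].
\]
For small $\varrho$, the right side is positive unless $\varrho=0$ and $T=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{local}]
For $F=1+t\zeta$, the expansion \eqref{exp}, which is valid for every $p\in(1,2)$, gives
\[
\|F\|_p^2-\widetilde Q(F)=(p/2-2^{-s})t^2+O(t^4).
\]
If $p<2^{1-s}$, this is negative for small $t>0$. After rescaling, we obtain admissible curves that converge smoothly to the circle and have larger area.

If $p=2^{1-s}$, apply Lemma~\ref{loc}(a) to $F/a_0$; the Fourier coefficients are continuous on $L^p$. For larger $p$, use in addition $\|F\|_p\ge\|F\|_{2^{1-s}}$.
\end{proof}

\begin{corollary}
If $1/\alpha<p<4^{1-\alpha}$, then \eqref{P} has a solution, and no solution has a rotational symmetry.
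\end{corollary}

\begin{proof}
A solution exists by Proposition~\ref{basic}. It violates \eqref{ISO} by Theorem~\ref{local}. So it has no rotational symmetry, by Theorem~\ref{sym}.
\end{proof}

\subsection{Conditions for global optimality}

\begin{theorem}\label{global}
For $1/2<\alpha<1$ there is a number $p_*(\alpha)$ such that circles solve \eqref{P} if and only if $p\ge p_*(\alpha)$. For $p>p_*(\alpha)$ they are the only solutions. Moreover:
\begin{enumerate}
\item[(i)] $4^{1-\alpha}\le p_*(\alpha)\le2/(2-2^{1-2\alpha})$;
\item[(ii)] $p_*(\alpha)\to1$ as $\alpha\to1$;
\item[(iii)] there is an $\alpha_0>1/2$ such that $p_*(\alpha)=4^{1-\alpha}$ for $1/2<\alpha<\alpha_0$. For these orders, circles are the only solutions also at $p=p_*(\alpha)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $p\ge1/\alpha$ it suffices to test \eqref{ISO} on trigonometric polynomials. So the exponents for which it holds form a closed set. By Proposition~\ref{basic} and Theorem~\ref{local}, this set is either empty or a half-line contained in $[4^{1-\alpha},\infty)$, with uniqueness in its interior.

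(i) Let $p=2/(2-2^{-s})$, so that $\beta=1-2^{-s}$. Convexity gives $(1+x)^{-s}\le1-\beta x$ on $[0,1]$. Taking $x=1/j$ and multiplying over $j\le n$, we get $w_n\le\ell_n$ for $n\ge0$. Thus \eqref{ISO} follows from \eqref{Ll}. In particular, the set above is not empty.

(ii) Fix $p\in(1,2)$. Suppose that along a sequence $s\to1$ there are functions $F$ with $\widetilde Q(F)>1=\|F\|_p^2$. Let $F_*$ be a weak limit of a subsequence. The tails are uniformly small by \eqref{tail}, so
\[
1\le\sum_{n\ne-1}\frac{|\hat F_*(n)|^2}{n+1}\le\|F_*\|_1^2\le\|F_*\|_p^2\le1 .
\]
The second inequality is the classical isoperimetric inequality \cite{Hurwitz} for the closed curve with velocity $\zeta F_*$. Hence $|F_*|=1$, the sum equals $\|F_*\|_2^2$, and $F_*$ is constant. So $|a_0|\to1$ and $a_n\to0$ for each $n\ne0$. This contradicts Lemma~\ref{loc}(b), applied to $F/a_0$. Therefore $p_*(\alpha)\le p$ for $\alpha$ near $1$.

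(iii) Suppose that along a sequence $s\to0$, with $p=2^{1-s}$ and $\beta=2^s-1$, there are nonconstant functions $F$ with $\widetilde Q(F)\ge1=\|F\|_p^2$. We show that $|a_0|\to1$ and $a_n\to0$ for each $n\ne0$. This will contradict Lemma~\ref{loc}(a).

Uniformly in $j\ge2$, for small $s$,
\[
-s\log\Big(1+\frac1j\Big)-\log\Big(1-\frac\beta j\Big)\le\frac sj\Big(-2\log\frac32+\log2+O(s)\Big)<0 .
\]
So for small $s$ and all $n\ge2$,
\[
\frac{w_n}{\ell_n}\le\frac{w_2}{\ell_2}=1-\Big(\log3-\frac32\log2\Big)s+O(s^2)\le1-\frac s{20}.
\]
Also $w_1-\ell_1=\beta^2/(1+\beta)\le s^2$, and $|a_n|\le1$ for all $n$. Comparing $\widetilde Q(F)\ge1$ with \eqref{Ll}, we find
\begin{equation}\label{apriori}
\frac s{20}\sum_{n\ge2}\ell_n|a_n|^2+\sum_{n\le-2}|w_n||a_n|^2\le s^2 .
\end{equation}
Hence $\sum_{|n|\ge2}|a_n|^2/n^2=O(s)$. Using $\widetilde Q(F)\ge1$ and \eqref{Ll} once more, we get $|a_0|^2+|a_1|^2\to1$. Pass to a subsequence along which $(a_0,a_1)\to(a_0^*,a_1^*)$. It remains to prove that $a_1^*=0$.

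Now put $P=a_0+a_1\zeta$, $T=F-P$ and $E=|P|^{p-2}P-P$. For small $s$,
\[
|E'|\le\Big(\big||P|^{p-2}-1\big|+(2-p)|P|^{p-2}\Big)|P'|\le Cs|P|^{-1/4}.
\]
Since $\max\{|a_0|,|a_1|\}\ge1/2$, we have $|P|\ge c|\zeta-\zeta_0|$ for some $\zeta_0$ of modulus one and an absolute $c>0$. Thus $\|E'\|_2=O(s)$, and
\[
|\langle T,|P|^{p-2}P\rangle|=|\langle T,E\rangle|
\le\|E'\|_2\Big(\sum_{|n|\ge2}\frac{|a_n|^2}{n^2}\Big)^{1/2}=O(s^{3/2}).
\]
By \eqref{Ll} and \eqref{apriori},
\[
(p-1)\|T\|_p^2-\widetilde Q(T)\ge-(2-p)\sum_{n\ge2}\ell_n|a_n|^2\ge-Cs^2 .
\]
Inequality \eqref{BCL} therefore yields $\|P\|_p^2-\widetilde Q(P)\le Cs^{3/2}$. On the other hand, differentiation with respect to the exponent gives
\[
\|P\|_p^2-\widetilde Q(P)=\beta\Big(|a_1|^2-\int|P|^2\log\frac{|P|^2}{\|P\|_2^2}\,dm\Big)+O(\beta^2).
\]
Divide by $\beta$ and pass to the limit. With $P_*=a_0^*+a_1^*\zeta$ and $\chi=\min\{|a_0^*|^2,|a_1^*|^2\}$, we obtain
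\[
\chi\le|a_1^*|^2\le\int|P_*|^2\log|P_*|^2\,dm=2\chi+\log(1-\chi).
\]
Here the integral is computed from the Fourier coefficients of $\log|P_*|^2$ of orders $0$ and $\pm1$. The right side is less than $\chi$ if $\chi>0$. Hence $\chi=0$, and then $a_1^*=0$.
\end{proof}

\begin{example}
Let $\alpha=3/4$. The area is unbounded for $p<4/3$. For every $p\ge4/3$, the circle is the best curve with a rotational symmetry. For $4/3<p<\sqrt2$, the solutions of \eqref{P} have no such symmetry. The circle is a local maximizer exactly for $p\ge\sqrt2\approx1.414$, and it is a global maximizer at least for $p\ge4/(4-\sqrt2)\approx1.547$.
\end{example}

\end{document}
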